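# Bandits with Additional Observations: A Short Proof of Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit stochastic bandits in which observations of unplayed arms can be bought under a cumulative budget. The main theorem of Yun, Proutiere, Ahn, Shin and Yi asserts that their asymptotic regret lower bound is attained, and that a large enough logarithmic budget of free observations gives bounded regret. We give a short, self-contained proof of these guarantees, with the same constants and hypotheses. The proof uses a simpler algorithm than their KL-UCB-AO. A change of algorithm is unavoidable: on an instance where the theorem promises bounded regret, we show that KL-UCB-AO has regret $T^{1-o(1)}$ along a sequence of horizons.

## 1 INTRODUCTION

Lai and Robbins [8] showed that a good bandit algorithm must observe each suboptimal arm logarithmically often. Yun et al. [10] allow these observations to be obtained in two ways. The learner may play the arm and lose its gap in mean reward, or play another arm and buy the observation, paying a fixed cost and one unit of budget. They find the cheapest mixture of the two, which gives a regret lower bound. Their main theorem [10, Theorem 3.2] states that the algorithm KL-UCB-AO attains it.

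Their proof first asserts, by reference to the analysis of KL-UCB [3], that KL-UCB-AO observes suboptimal arms $O(\log T)$ times in expectation. It then studies sample paths in three cases and takes expectations. The first step contains the main difficulty, and it fails in general. KL-UCB-AO makes apparently poor arms wait for budget, so an underestimated best arm can be starved. The analysis becomes much easier if no arm ever waits for budget.

### 1.1 Contributions

We prove all three conclusions of [10, Theorem 3.2] for an algorithm that separates two decisions.

- *Which arm to observe.* Take the least observed arm among those that could still be best. If that arm is well estimated, so are all its competitors. This gives one integrable bound on exploration, valid at all times, which replaces the KL-UCB analysis.
- *How to pay.* Buy the observation only if enough budget remains afterwards. One inequality between counters replaces the sorting, the two estimated thresholds and the two arm sets of KL-UCB-AO.

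The upper bound uses no result from the bandit literature. It needs only Hoeffding's inequality, the Borel–Cantelli lemma and Fatou's lemma.

We do not prove the theorem for KL-UCB-AO itself, because that statement is false. Appendix A refutes its part (iii). We make no claim about parts (i) and (ii) for that algorithm.

### 1.2 Related Work

The model, the lower bound, the worst-arms-first allocation and the use of sample paths come from [10]. That paper also treats adversarial rewards by composing two known algorithms, and that result is unaffected by ours. Degenne et al. [1] obtain bounded regret when free observations arrive at a linear rate. Hou et al. [6] study a logarithmic amount of free exploration before regret starts to count. Neither result covers the theorem considered here, and we know of no other proof of it.

Several ingredients are borrowed. Testing an arm against the leader's empirical mean goes back to [8] and is central to DMED [5]. Equalizing sample sizes among the remaining candidates is familiar from elimination algorithms [2]. The variable $W$ in Lemma 3.3 is the waiting-time device of Honda and Takemura [5], in the form given in [4]. Holding back capacity for more valuable requests is known in loss networks as trunk reservation [7].

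### 1.3 Organization

Section 2 fixes the model. Section 3 states and proves the two bounds, and Section 4 concludes. Appendix A contains the counterexample, on which the proofs do not depend.

## 2 PROBLEM FORMULATION

There are $N\ge2$ Bernoulli arms with means $0<\mu_1\le\dots\le\mu_{N-1}<\mu_N<1$ and gaps $\Delta_a=\mu_N-\mu_a$. The learner knows neither the means nor their order. Successive observations of arm $a$ are read from an i.i.d. sequence, independent of the other arms. We write $\bar X_{a,n}$ for the average of its first $n$ terms.

In each round the learner plays and observes one arm. It may also buy observations of other arms at cost $c\ge0$ each. Let $A_a(t)$ and $F_a(t)$ count the plays and purchases of arm $a$ in rounds $1,\dots,t$. Put $O_a=A_a+F_a$ and $F=\sum_aF_a$. Purchases must satisfy $F(t)\le b(t)$, where $b$ is nonnegative and nondecreasing. As in [10], the limit
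$$B=\lim_{t\to\infty}b(t)/\log t\in[0,\infty]$$
is assumed to exist.

The regret is $R(T)=\mathbb E\,r(T)$, where $r=\sum_a(\Delta_aA_a+cF_a)$. With $y^+=\max(y,0)$, we can rewrite this as
$$r=\sum_{a=1}^N\Big[\min(\Delta_a,c)\,O_a+(\Delta_a-c)^+A_a+(c-\Delta_a)^+F_a\Big].\tag{1}$$
Thus every observation costs the cheaper of its two prices, plus a surcharge if it is obtained the dearer way.

Finally, $KL(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with the usual conventions at $0$ and $1$.

## 3 STOCHASTIC REWARDS

### 3.1 Regret Lower Bound

Set $s_0=0$, and for $a<N$ define
$$\kappa_a=\frac1{KL(\mu_a\|\mu_N)},\qquad s_a=\kappa_1+\dots+\kappa_a,\qquad x_a=(s_a-B)^+-(s_{a-1}-B)^+ .$$
Here $x_a$ is the part of $\kappa_a$ left uncovered when the budget goes to the worst arms first. Let
$$C=\sum_{a<N}\Big[\min(\Delta_a,c)\,\kappa_a+(\Delta_a-c)^+x_a\Big].$$
Call an algorithm *uniformly good* if $R(T)=o(T^\alpha)$ for every $\alpha>0$ and every instance with a unique best arm.

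**Theorem 3.1** ([10]). *Every uniformly good algorithm has $\liminf_{T\to\infty} R(T)/\log T\ge C$.*

To recover the form used in [10], let $a^\dagger$ be the least $a<N$ with $s_a\ge B$, and let $a^\ddagger$ be the least $a<N$ with $\Delta_a\le c$. Each is $N$ if there is no such arm. Then $x_a$ equals $0$, $s_a-B$ or $\kappa_a$ according as $a<a^\dagger$, $a=a^\dagger$ or $a>a^\dagger$. Substitution shows that $C$ equals the right-hand side in cases (i) and (ii) of Theorem 3.2 below.

### 3.2 LOR Algorithm

The name stands for Least Observed with Reservation. Inside the algorithm, all counters and empirical means $\hat\mu_a$ are those at the end of round $t-1$. Ties are broken arbitrarily.

> **LOR.** Play each arm once. Then, in each round $t>N$:
>
> **Step 1: Choose the arm to observe.** Let the *leader* $\ell_t$ be an arm of largest empirical mean. Call arm $a$ *plausible* if
> $$O_a\,KL(\hat\mu_a\|\hat\mu_{\ell_t})\le\log t .$$
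> Let $a_t$ be a plausible arm with the fewest observations.
>
> **Step 2: Choose how to pay.** Let $D_t=\{i:\hat\mu_i<\hat\mu_{a_t}-(\log t)^{-1/3}\}$, and check
> $$\hat\mu_{\ell_t}-\hat\mu_{a_t}>c\quad\text{(cost test)},\qquad F+1+\sum_{i\in D_t}A_i\le b(t)\quad\text{(budget test)}.$$
> If both tests pass, play $\ell_t$ and buy $a_t$. Otherwise play $a_t$.

The leader is always plausible, so $a_t$ exists. Arm $a_t$ is always observed, and the budget is respected. The budget test reserves one unit for each past play of a clearly worse arm. The margin $(\log t)^{-1/3}$ serves only to handle arms with equal means.

**Theorem 3.2.** *For every instance, cost and budget as in Section 2, the regret of LOR satisfies the following.*

*(i) If $a^\dagger<a^\ddagger$, then*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{a=a^\dagger+1}^{N-1}\Delta_a\kappa_a+cB+\Delta_{a^\dagger}(s_{a^\dagger}-B).$$

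*(ii) If $a^\dagger\ge a^\ddagger$, then*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{a=a^\ddagger}^{N-1}\Delta_a\kappa_a+c\sum_{a=1}^{a^\ddagger-1}\kappa_a.$$

*(iii) If $c=0$ and $a^\dagger=N$ (that is, $B>s_{N-1}$), then $\sup_TR(T)<\infty$.*

### 3.3 Proof of Theorem 3.1

This is the standard change of measure, included for completeness. Fix $a<N$, and let $\mathbb P'$ be the law obtained by raising $\mu_a$ to some $\mu'\in(\mu_N,1)$. By the chain rule, the divergence between the two laws of the first $T$ rounds is $\mathbb E[O_a(T)]KL(\mu_a\|\mu')$. The Bretagnolle–Huber inequality [9, Theorem 14.2] states that $P(G)+Q(G^c)\ge\frac12e^{-KL(P\|Q)}$ for all laws $P,Q$ and events $G$. Hence
$$\mathbb P(A_N(T)\le T/2)+\mathbb P'(A_N(T)>T/2)\ge\tfrac12e^{-\mathbb E[O_a(T)]KL(\mu_a\|\mu')}.$$
By Markov's inequality and uniform goodness, the left side is $o(T^{\alpha-1})$ for all $\alpha>0$. Taking logarithms and letting $\alpha\downarrow0$ and $\mu'\downarrow\mu_N$ gives $\liminf \mathbb E\,O_a(T)/\log T\ge\kappa_a$.

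At most $b(T)$ observations are bought, so for each $k<N$,
$$\liminf_{T\to\infty}\sum_{a\le k}\frac{\mathbb E A_a(T)}{\log T}\ge(s_k-B)^+=\sum_{a\le k}x_a .$$
The weights $(\Delta_a-c)^+$ are nonnegative and nonincreasing in $a$. Summation by parts in (1) completes the proof. ∎

### 3.4 Proof of Theorem 3.2

**Lemma 3.3.** *Fix $\varepsilon>0$. There is an integrable random variable $V$ such that all but at most $V$ rounds are* regular*, in the following sense: $\ell_t=N$, and if $a_t=a<N$, then*

- *$O_a(t-1)\le(\kappa_a+\varepsilon)\log t$;*
- *the cost test passes if $\Delta_a>c$ and fails if $\Delta_a<c$.*

*Proof.* Fix $q\in(\mu_{N-1},\mu_N)$. By continuity, there is $\delta>0$ such that whenever $a<N$, $|u-\mu_a|\le\delta$ and $|v-\mu_N|\le\delta$, we have
$$u<q<v,\qquad 1/KL(u\|v)\le\kappa_a+\varepsilon,$$
and $v-u-c$ has the sign of $\Delta_a-c$ if the latter is nonzero.

Let $Z$ be the last $n$ at which $|\bar X_{a,n}-\mu_a|>\delta$ for some arm, with $Z=0$ if there is none. Hoeffding's inequality, $\mathbb P(|\bar X_{a,n}-\mu_a|>\delta)\le2e^{-2n\delta^2}$, gives $\mathbb EZ\le\sum_n2Nne^{-2n\delta^2}<\infty$. Next let
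$$W=\sum_{n\ge1}e^{nKL(\bar X_{N,n}\|q)}\,\mathbf 1\{\bar X_{N,n}\le q\}.$$
By the binomial formula, each of the $n+1$ values $y$ of $\bar X_{N,n}$ has probability at most $e^{-nKL(y\|\mu_N)}$. The difference $KL(y\|\mu_N)-KL(y\|q)$ is affine and decreasing in $y$, so it is at least $KL(q\|\mu_N)$ for $y\le q$. Therefore $\mathbb EW\le\sum_n(n+1)e^{-nKL(q\|\mu_N)}<\infty$.

Discard the rounds with $t\le\max(N,W)$ or $O_{a_t}(t-1)\le Z$. Since $a_t$ is always observed, there are at most $V=N+W+NZ$ of them.

Consider any other round. As $a_t$ is the least observed plausible arm, *every plausible arm* has more than $Z$ observations and so is estimated within $\delta$. This includes the leader. If $\ell_t\ne N$, then $\hat\mu_N\le\hat\mu_{\ell_t}<q$, and so
$$O_N\,KL(\hat\mu_N\|\hat\mu_{\ell_t})\le O_N\,KL(\hat\mu_N\|q)\le\log W\le\log t .$$
Arm $N$ is then plausible, which forces $\hat\mu_N>q$, a contradiction. Hence $\ell_t=N$. The two remaining claims follow from the plausibility of $a_t$ and the choice of $\delta$. ∎

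**Reduction to the surcharge on plays.** In a regular round, no arm other than $a_t$ and $N$ is observed, and $N$ is not bought. Looking at the last regular round up to $t$ in which $a$ is observed, we get for all $t\ge1$
$$O_a(t)\le(\kappa_a+\varepsilon)\log t+V+1\quad(a<N),\qquad F_a(t)\le V\quad(a=N\text{ or }\Delta_a<c).\tag{2}$$
Put $s=s_{N-1}+N\varepsilon$ and $V'=N(V+1)$. Summing (2) gives
$$H(t):=F(t)+\sum_{a<N}A_a(t)\le s\log t+V'.\tag{3}$$
Since $r\le(1+c)H$, the ratios $r(T)/\log T$ for $T\ge3$ are dominated by one integrable variable. By Fatou's lemma, (i) and (ii) follow if $\limsup r(T)/\log T\le C$ almost surely.

As $\varepsilon$ is arbitrary, (2) handles the first and third terms of (1). For (i) and (ii) it thus remains to show that, almost surely,
$$\limsup_{T\to\infty}\sum_{a<N}(\Delta_a-c)^+\frac{A_a(T)}{\log T}\le\sum_{a<N}(\Delta_a-c)^+x_a.\tag{4}$$
We use the following consequence of the lemma: *if an arm with $\Delta_a>c$ is played in a regular round, then it is $a_t$ and the budget test has failed.*

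**Proof for $B>s_{N-1}$.** Choose $\varepsilon,\eta>0$ with $s+\eta<B$. Choose a constant $K\ge0$ with $b(t)\ge(s+\eta)\log t-K$ for all $t$.

The leader is never in $D_t$. So if the budget test fails in a regular round $t$, then $b(t)<H(t)+1$, and (3) gives $\log t\le(V'+K+1)/\eta$. Beyond that time, arms with $\Delta_a>c$ are played only in irregular rounds. Using (3) again, for every $T$,
$$\sum_{a:\,\Delta_a>c}A_a(T)\le\frac s\eta(V'+K+1)+V'+V .$$
The right side is integrable and does not depend on $T$. This proves (4). When $c=0$ the left side bounds $r(T)$, which proves (iii).

**Proof for $B\le s_{N-1}$.** By Hoeffding's inequality at deviation $n^{-2/5}$ and Borel–Cantelli, almost surely $\bar X_{a,n}-\mu_a=o(n^{-1/3})$ for all $a$. Fix a sample path on which this holds and $V$ is finite for each rational $\varepsilon>0$. We first check that
$$O_a(T)=(\kappa_a+o(1))\log T\qquad(a<N).\tag{5}$$

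The upper bound is (2). By (3), for large $T$ there is a regular round in $[T/2,T]$ in which $a_t=N$, although $N$ has strictly the most observations. No other arm can then be plausible, so in that round $O_a\,KL(\hat\mu_a\|\hat\mu_N)>\log(T/2)$. The divergence stays bounded because $\hat\mu_N\to\mu_N\in(0,1)$. Hence $O_a\to\infty$, the divergence tends to $1/\kappa_a$, and (5) follows.

By (5), all estimation errors are $o((\log t)^{-1/3})$. Thus every sufficiently late round is regular and has $D_t=\{i:\mu_i<\mu_{a_t}\}$.

Let $E=\{j+1,\dots,k\}$ be a maximal set of arms sharing one gap larger than $c$. Write $A_E=\sum_{a\in E}A_a$ and $F_{>k}=\sum_{a>k}F_a$. Note that a counter that is at most $(\gamma+o(1))\log t$ in the rounds where it increases is at most $(\gamma^++o(1))\log t$ in all rounds.

If $F_{>k}$ increases in a late round $t$, the budget test has passed with $D_t\supseteq\{1,\dots,k\}$. Hence $F_{>k}(t)\le b(t)-\sum_{a\le k}O_a(t)$. By (5), it follows that for all $t$,
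$$F_{>k}(t)\le\big((B-s_k)^++o(1)\big)\log t .\tag{6}$$

If $A_E$ increases in a late round $t$, the budget test has failed with $D_t=\{1,\dots,j\}$. That is, $b(t)<F(t)+1+\sum_{a\le j}A_a(t)$. Add $A_E(t)$ to both sides and use (5) and (6):
$$A_E(t)<\sum_{a\le k}O_a(t)+F_{>k}(t)+1-b(t)\le\big((s_k-B)^++o(1)\big)\log t .$$
The resulting bound on $A_E(t)$ again extends to all $t$. Since (5) also gives $A_E(t)\le(s_k-s_j+o(1))\log t$, we obtain
$$\limsup_{T\to\infty}\frac{A_E(T)}{\log T}\le\min\{s_k-s_j,\,(s_k-B)^+\}=(s_k-B)^+-(s_j-B)^+=\sum_{a\in E}x_a .$$
Multiplying by $\Delta_k-c$ and summing over the sets $E$ proves (4). ∎

## 4 CONCLUSION

The lower bound of Yun et al. is attained for every cost and budget rate, and free observations at any rate $B>s_{N-1}$ give bounded expected regret. The proof is short because the chosen arm is observed whether or not budget is available. Exploration can then be bounded without reference to the budget, and the allocation of the budget reduces to counting.

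## REFERENCES

[1] R. Degenne, E. Garcelon, and V. Perchet. 2018. Bandits with side observations: Bounded vs. logarithmic regret. In *Proceedings of UAI*. arXiv:1807.03558.

[2] E. Even-Dar, S. Mannor, and Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7, 1079–1105.

[3] A. Garivier and O. Cappé. 2011. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *Proceedings of COLT*.

[4] J. Honda. 2019. A note on KL-UCB+ policy for the stochastic bandit. arXiv:1903.07839.

[5] J. Honda and A. Takemura. 2010. An asymptotically optimal bandit algorithm for bounded support models. In *Proceedings of COLT*.

[6] Y. Hou, Z. Zhong, and V. Y. F. Tan. 2026. On the benefits of free exploration for regret minimization in multi-armed bandits. arXiv:2605.25789.

[7] P. J. Hunt and C. N. Laws. 1997. Optimization via trunk reservation in single resource loss systems under heavy traffic. *Annals of Applied Probability* 7, 4, 1058–1079.

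[8] T. L. Lai and H. Robbins. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6, 1, 4–22.

[9] T. Lattimore and C. Szepesvári. 2020. *Bandit Algorithms*. Cambridge University Press.

[10] D. Yun, A. Proutiere, S. Ahn, J. Shin, and Y. Yi. 2018. Multi-armed bandit with additional observations. *Proc. ACM Meas. Anal. Comput. Syst.* 2, 1, Article 13.

## APPENDIX A: A COUNTEREXAMPLE FOR KL-UCB-AO

We recall KL-UCB-AO, started with one play of each arm. In round $t$ it orders the arms so that $\hat\mu_{\sigma(1)}\le\dots\le\hat\mu_{\sigma(N)}=:\hat\mu^*$, and computes
$$J_1=\min\Big\{j<N:\sum_{i\le j}\frac1{KL(\hat\mu_{\sigma(i)}\|\hat\mu^*)}\ge\frac{b(t)}{\log t}\Big\},\qquad J_2=\min\{j<N:\hat\mu^*-\hat\mu_{\sigma(j)}\le c\},$$
where $\min\emptyset=N$. It then forms
$$L=\{\sigma(j):j\le\min(J_1,J_2-1)\},\qquad U=\{\sigma(j):j\ge\min(J_1,J_2)\}.$$
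The index of arm $a$ is $I_a=\sup\{y:O_aKL(\hat\mu_a\|y)\le f(t)\}$, with $f(t)=\log t+3\log\log t$. While budget remains, the algorithm buys those arms of $L$ that have $I_a>\hat\mu^*$, in the order $\sigma$. It plays the arm of $U$ with the largest index.

The argument below does not depend on tie-breaking, or on whether an arm selected for both purchase and play is charged.

**Proposition A.1.** *Let $\boldsymbol\mu=(\frac12,\frac12,\frac34)$ and $c=0$. There is a nondecreasing budget with $b(t)\le t$ and $B=\infty$ for which KL-UCB-AO has $R(T)\ge T^{1-o(1)}$ along a sequence $T\to\infty$.*

This instance falls under case (iii). The idea is that the two equal arms use up the budget, after which the best arm can be neither bought nor played.

*Proof.* Let $t_1=10$ and $t_{k+1}=\lceil\exp(t_k^{3/4})\rceil$. Set $b(t)=t_k$ for $t_k\le t<t_{k+1}$, and $b(t)=0$ for $t<t_1$. On the $k$-th interval $b(t)/\log t\ge t_k^{1/4}$, so $B=\infty$. Take $k$ large, and write $m=t_k$ and $T=t_{k+1}-1$. Since $KL(0\|y)\ge y$ and $m^{1/4}>4$, in every round of $[m,T]$,
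$$\hat\mu_{\sigma(1)}=0\ \text{ and }\ \hat\mu^*\ge\tfrac14\quad\Longrightarrow\quad J_1,J_2\ge2.\tag{7}$$

**A bad event.** Let $\mathcal E$ be the event that

- (a) $0<\frac12-\bar X_{1,n}\le n^{-1/2}$ and $0<\bar X_{2,n}-\frac12\le n^{-1/2}$ for all $n\le6m$;
- (b) $\bar X_{2,n}\ge\frac14$ for all $n>6m$;
- (c) the first $\lceil\sqrt m\rceil$ observations of arm 3 are zero.

Consider the simple random walk $S_n=2n(\bar X_{2,n}-\frac12)$. Require $S_1=1$, followed by blocks of lengths $2,4,6,\dots$, each staying at height at least $1$ and ending at height $1$. In block $j$ we then have $0<S_n\le j+1\le2\sqrt n$, as (a) requires. By the Catalan count, block $j$ has probability
$$\frac1{j+1}\binom{2j}j4^{-j}\ge\frac1{(j+1)(2j+1)}.$$
Only $O(\sqrt m)$ blocks are needed, and arm 1 is symmetric. Given (a), Hoeffding's inequality shows that (b) fails with probability at most $\sum_{n>6m}e^{-n/8}<\frac12$. Event (c) is independent of the others and has probability $4^{-\lceil\sqrt m\rceil}$. Therefore
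$$\mathbb P(\mathcal E)\ge e^{-O(\sqrt m\log m)}=T^{-o(1)}.$$
We work on $\mathcal E$ from now on.

**The budget is exhausted by round $6m$.** Up to that round, as long as $\hat\mu_3=0$, arm 2 is the unique leader. Any arm observed after initialization then has index above $\frac12$. So $O_3\le1+f(6m)/\log2<\sqrt m$, and by (c) the equality $\hat\mu_3=0$ persists through round $6m$.

In these rounds $\hat\mu_1<\hat\mu_2$, so playing arm 1 requires $I_1\ge I_2$ and hence $O_1<O_2$. Playing any other arm increases $O_2+O_3$. By induction, $O_1\le O_2+O_3$.

At the start of each round $t\in[m,6m]$, it follows that $O_2\ge t/3\ge O_1/3$ and $\hat\mu_2\le\frac34$. The inequality $KL(u\|v)\le(u-v)^2/(v(1-v))$ and (a) give
$$O_1KL(\hat\mu_1\|\hat\mu_2)\le\tfrac{16}3\big(1+\sqrt{O_1/O_2}\big)^2<40<f(t),$$
so $I_1>\hat\mu^*$. Moreover $J_2=3$, and $J_1\ge2$ by (7), so $L=\{1,3\}$. Thus, while budget remains, arm 1 is bought whenever arm 2 is played.

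Arm 2 is never bought up to round $6m$, and $O_2(6m-1)\ge2m$. It is therefore played at least $m$ times in $[m,6m]$, so all $m$ units are spent by round $6m$. Fewer than $\sqrt m$ of them went to arm 3. Hence $O_1(6m)\ge m-\sqrt m$, and $\hat\mu_1>0$ at that time by (a).

**The best arm is starved.** Nothing can be bought in $(6m,T]$. As long as arm 3 is unobserved in this interval, it is the only arm with empirical mean $0$, and $\hat\mu^*\ge\frac14$ by (a) and (b). Then (7) gives $3\notin U$. So arm 3 is never played in $(6m,T]$, and
$$R(T)\ge\tfrac14(T-6m)\,\mathbb P(\mathcal E)\ge T^{1-o(1)}.\qquad∎$$
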